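# Minimax Tensor Topic Modeling via Rough Pilot Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor topic models describe count data indexed by two attributes, such as reviewer and paper, through two membership matrices, a topic matrix and a core tensor. Liu and Donnat bounded the entrywise $\ell_1$ error of a spectral estimator of these four components. They left the minimax rates open, both with and without $\ell_q$ sparsity. We determine these rates for fixed ranks, with no logarithmic gap. The membership bounds improve by the square root of the other dimension, and the core bound improves accordingly. Our estimator runs in polynomial time and adapts to the sparsity and to the frequency of the anchor words. It needs neither a minimum word frequency nor long documents. Three words per document suffice at every confidence level. One word suffices at any fixed confidence level, once the numbers of reviewers and papers exceed a constant.

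## 1 Introduction

Suppose that each of $N_1$ reviewers writes a review of each of $N_2$ papers, and that every review has $M$ words from a dictionary of size $R$. The corpus then has $n=N_1N_2M$ words, and its word frequencies form a tensor $\mathcal Y\in\mathbb R^{N_1\times N_2\times R}$. Longitudinal microbiome samples and repeated shopping baskets have the same structure.

In the tensor topic model of Liu and Donnat [15], documents are independent and
$$
M\mathcal Y_{ij\star}\sim\mathrm{Multinomial}(M,\mathcal D_{ij\star}),\qquad
\mathcal D_{ijr}=\sum_{k_1,k_2,k_3}\mathcal G_{k_1k_2k_3}A_1(i,k_1)A_2(j,k_2)A_3(r,k_3).
$$
We abbreviate the second identity as $\mathcal D=\mathcal G\cdot(A_1,A_2,A_3)$. The rows of $A_1\in\mathbb R^{N_1\times K_1}$ and $A_2\in\mathbb R^{N_2\times K_2}$ are memberships in reviewer types and paper categories. The columns of $A_3\in\mathbb R^{R\times K_3}$ are topics. The fiber $\mathcal G_{k_1k_2\star}$ gives the topic proportions of a type and a category. All of these are probability vectors, and the ranks $K_1,K_2,K_3$ are fixed and known. The components are identified through anchors.

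**Definition 1.1 (Anchors).** A reviewer or paper is an *anchor* for class $k$ if its membership vector is $e_k$. A word is an *anchor* for topic $k$ if it has positive probability in that topic and in no other.

Let $N_R=\max(N_1,N_2,R)$. The main theorem of [15] (Theorem 2.4 there) assumes anchors in all three modes and well-conditioned components. It also requires overlapping topics, $M\gtrsim\log N_R$, and frequency at least of order $\sqrt{\log N_R/n}$ for every word. That paper closes by asking for the minimax rates.

### 1.1 Our contributions

Suppose that each topic has an anchor word of probability at least $\theta$. For a confidence level $1-e^{-t}$, define
$$
\epsilon_1=\sqrt{\frac{t+\log N_1}{N_2M}},\qquad
\epsilon_2=\sqrt{\frac{t+\log N_2}{N_1M}},\qquad
\epsilon_3=\sqrt{\frac{t+\log(R\wedge\theta^{-1})}{n\theta}} .
$$
The entrywise $\ell_1$ errors compare as follows, with each rate capped at its trivial value.

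| Component | Upper bound in [15] | Minimax rate (this paper) |
|---|---|---|
| $A_1$ | $N_1\sqrt{\log N_R/M}$ | $N_1\epsilon_1$ |
| $A_2$ | $N_2\sqrt{\log N_R/M}$ | $N_2\epsilon_2$ |
| $A_3$ | $(\log N_R/n)^{1/4}$ | $\epsilon_3+\sqrt{R/n}$ |
| $\mathcal G$ | $\sqrt{\log N_R/M}+(\log N_R/n)^{1/4}$ | $\epsilon_1+\epsilon_2+\epsilon_3$ |

- One polynomial-time estimator attains all four rates under weaker assumptions than those of [15] (Theorem 2.1). Its membership bounds hold for each row separately.
- We prove matching lower bounds, including the logarithms and the dependence on $t$. We also find the exact rates under $\ell_q$ sparsity, where the topic rate changes form at $q=1/2$ (Theorem 2.2).
- For fixed $t$, the rates remain attainable with one word per document, even when the vocabulary size is proportional to $n$. This relies on the tensor structure. In a matrix topic model with i.i.d. topic weights, one-word documents reveal only the average topic.

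### 1.2 Notations

We write $a_i$ and $b_j$ for the rows of $A_1$ and $A_2$, viewed as column vectors, and $G_a$ for the mode-$a$ matricization of $\mathcal G$. Set
$$
\Sigma_a=A_a^\top A_a/N_a,\qquad W_{ij}=G_3(a_i\otimes b_j),\qquad f_r=\sum_kA_3(r,k).
$$
Then $\mathcal D_{ij\star}=A_3W_{ij}$, $\mathcal D_{ijr}\le f_r$ and $\sum_rf_r=K_3$.

The matrix $A_{a,I}$ consists of the rows of $A_a$ indexed by $I$. For a set $I$ of reviewers, $\Sigma_I=|I|^{-1}\sum_{i\in I}a_ia_i^\top$. For a set $J$ of papers, $\Sigma_J$ is defined likewise.

For a matrix $B$, we write $B(r)$ for its $r$th row as a column vector, $\|B\|_1$ for its entrywise $\ell_1$ norm, $\|B\|$ for its operator norm and $B^+$ for its pseudoinverse. The norm $\|B\|_{\infty\to1}$ is the maximum of $u^\top Bv$ over sign vectors $u,v$.

Positive constants $c,C$ may vary between lines. Unless stated otherwise, they depend only on the ranks and on $\gamma$ from Assumption 2.1. A matrix is $O(x)$ if its operator norm is at most $Cx$.

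## 2 Tensor Topic Modeling

### 2.1 Oracle procedure for the factor matrices

Suppose first that $\mathcal D$ is known. Weighted sums of $\mathcal D$ over papers and words give a matrix of the form $A_1H$. If $H$ has full row rank, the rows of $A_1H$ lie in a simplex whose vertices are the rows of $H$. The anchors sit at these vertices, so we can find $H$ and recover $A_1=(A_1H)H^+$. The same applies to $A_2$, and to $A_3$ after dividing each row by the frequency of its word.

The answer does not depend on which weights were used. With noisy data, we therefore need only bounded weights that make $H$ well conditioned and are independent of the words being summed. Errors in the weights change $H$ but cause no bias. The next definition records these requirements. Throughout, we order the words of each document at random, which makes them i.i.d.

**Definition 2.1 (Sketch).** A *sketch* consists of:

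- matrices $\hat X_1$ and $\hat X_2$ with $N_1$ and $N_2$ rows;
- *held-out* words $w_{ijl}$, $l\le m$, from each document in a product set $I\times J$, numbering $\nu=m|I||J|$ in total;
- word weights $\Phi\in[-1,1]^{R\times K_3}$, and document weights $\zeta_{ij}\in[-1,1]^d$ with first coordinate $1$, where $d\le1+K_1K_2$.

The sets $I,J$ and the weights must be chosen without using the held-out words. The sketch is *valid* if:

**(V1)** For $a=1,2$, we have $\hat X_a=A_aH_a+E_a$, where the $K_a$ singular values of $H_a$ lie in $[c,C]$ and each row of $E_a$ has Euclidean norm at most $C\epsilon_a$.

**(V2)** We have $\nu\ge cn$, and the following matrices have full row rank, with smallest singular value at least $c$:
$$
\Sigma_I,\qquad\Sigma_J,\qquad T=A_3^\top\Phi,\qquad H_3=\frac1{|I||J|}\sum_{I\times J}W_{ij}\zeta_{ij}^\top .
$$

### 2.2 Estimation procedure in the presence of noise

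We use two subroutines.

**Pivoting.** Alon and Naor [2] give a deterministic polynomial-time algorithm that, for any matrix $F$, finds sign vectors with $u^\top Fv\ge\alpha\|F\|_{\infty\to1}$, where $\alpha>0$ is absolute. Start from $F_0=F$. For $k=1,\dots,K$, apply this algorithm to $F_{k-1}$ to obtain $u_k,v_k$, and set
$$
p_k=u_k^\top F_{k-1}v_k,\qquad F_k=F_{k-1}-F_{k-1}v_ku_k^\top F_{k-1}/p_k,
$$
with $F_k=0$ if $p_k=0$. Return $\mathrm{Piv}_K(F)=[u_1,\dots,u_K]$.

**Vertex hunting with radii.** Given points $\hat y_i$ and radii $\delta_i\ge0$, choose $i_1,\dots,i_K$ to minimize
$$
\Psi=\max\Big\{\max_k\delta_{i_k},\ \max_i\big[\mathrm{dist}\big(\hat y_i,\mathrm{conv}(\hat y_{i_1},\dots,\hat y_{i_K})\big)-\delta_i\big]\Big\}.
$$
Return the matrix $\hat V$ with rows $\hat y_{i_k}^\top$. For fixed $K$, exhaustive search takes polynomial time.

**Sketch for $M\ge3$.** Let $s=\lfloor\kappa n\rfloor$, where $\kappa$ is the constant in Theorem 2.1.

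1. (Splitting) Take $I=[N_1]$, $J=[N_2]$ and $m=\lfloor M/3\rfloor$. From each document take three disjoint groups of $m$ words, denoted $w_{ijl}$, $w'_{ijl}$ and $w''_{ijl}$.
2. (Pilot) Let $\hat{\mathcal J}$ be the $s\wedge R$ most frequent words in the groups $w'$. Restrict $\hat Q=\nu^{-1}\sum e_{w'_{ijl}}e_{w''_{ijl}}^\top$ to $\hat{\mathcal J}\times\hat{\mathcal J}$ and apply $\mathrm{Piv}_{K_3}$. Extend the result by zero rows to obtain $\Phi$.
3. (Output) Let $z_{ij}=m^{-1}\sum_l\Phi(w_{ijl})$ and $z'_{ij}=m^{-1}\sum_l\Phi(w'_{ijl})$. Set $\zeta_{ij}=(1,z'_{ij})$ and
$$
\hat X_1(i,i')=\frac{\sum_jz_{ij}^\top z'_{i'j}}{N_2\sqrt{N_1}},\qquad
\hat X_2(j,j')=\frac{\sum_iz_{ij}^\top z'_{ij'}}{N_1\sqrt{N_2}} .
$$

Appendix C.3 gives the sketch for $M\le2$. The remaining steps are the same in both cases. To *project* a vector means to replace it by an $\ell_1$-nearest probability vector.

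**Estimating $A_1$ and $A_2$.** Apply vertex hunting with zero radii to the rows of $\hat X_a$, obtaining $\hat V_a$. Project the rows of $\hat X_a\hat V_a^+$ to obtain $\hat A_a$.

**Estimating $A_3$.** Let $n_r$ be the held-out count of word $r$, and let $L(x)=t+\log(R\wedge x^{-1})$. Define
$$
\hat X_3=\frac1\nu\sum_{i,j,l}e_{w_{ijl}}\zeta_{ij}^\top,\qquad
\hat y_r=\frac{\nu}{n_r}\hat X_3(r),\qquad
\delta_r=C_*\sqrt{\frac{d\,L(n_r/\nu)}{n_r}},
$$
where $C_*$ is the absolute constant of Lemma D.2. Apply vertex hunting to the words with $n_r\ge1$, obtaining $\hat V_3$. Divide each column of $\hat X_3\hat V_3^+$ by its sum, when that sum is nonzero, to obtain $\tilde A_3$. Project the columns of $\tilde A_3$ to obtain $\hat A_3$.

### 2.3 Estimating the core tensor

Compute $\hat\Sigma_I$ and $\hat\Sigma_J$ from the estimated memberships, and set
$$
\hat T=\tilde A_3^\top\Phi,\qquad
\hat S=\frac1\nu\sum_{i,j,l}\Phi(w_{ijl})(\hat a_i\otimes\hat b_j)^\top,\qquad
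\tilde G_3=(\hat T^\top)^+\hat S\,(\hat\Sigma_I\otimes\hat\Sigma_J)^+ .
$$
Projecting the columns of $\tilde G_3$ gives the mode-3 matricization of $\hat{\mathcal G}$. We use the unprojected $\tilde A_3$ so that errors cancel across words. This keeps the term $\sqrt{R/n}$ out of the core error.

### 2.4 Theoretical Results

**Assumption 2.1 (Conditioning).** For some $\gamma\in(0,1)$, we have $\Sigma_1,\Sigma_2\succeq\gamma\,\mathrm{Id}$, and $G_aG_a^\top\succeq\gamma\,\mathrm{Id}$ for $a=1,2,3$. Moreover, some unknown set $\mathcal J$ of at most $\kappa^2n\vee\gamma^{-1}$ words satisfies
$$
\|A_{3,\mathcal J}\,x\|_1\ge\gamma\|x\|_2\quad\text{for all }x.\tag{1}
$$

**Assumption 2.2 (Anchors).** Every reviewer type and paper category has an anchor. Every topic has an anchor word whose probability in that topic is at least $\theta$.

Assumption 2.1 is weaker than its counterpart in [15], which requires $\sigma_{\min}(A_3)\ge c^*\sqrt{K_3}$. To see this, take $\mathcal J=\{r:f_r\ge c^{*2}/4\}$. Then $|\mathcal J|\le4K_3/c^{*2}$ and $\|A_{3,\mathcal J^c}\|_F\le c^*\sqrt{K_3}/2$, so $\gamma=c^{*2}/(4K_3)$ works. The condition in [15] forces some words to have constant probability, whereas (1) allows every word to have probability of order $1/n$.

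The cost of the vocabulary is measured by
$$
\rho(A_3)=\sum_{r,k}\min\Big\{A_3(r,k),\sqrt{A_3(r,k)/n}\Big\}\le K_3\sqrt{R/n}.
$$

**Theorem 2.1 (Upper bounds).** There are constants $\kappa,C>0$, depending only on $\gamma$ and the ranks, with the following property. Let $M\ge3$ and $t\ge1$, and let Assumptions 2.1 and 2.2 hold. There is a randomized polynomial-time estimator, requiring only the ranks, $\gamma$ and $t$, such that with probability at least $1-e^{-t}$, after one relabeling in each mode,
$$
\begin{aligned}
\max_i\|\hat a_i-a_i\|_1&\le C\epsilon_1,&
\max_j\|\hat b_j-b_j\|_1&\le C\epsilon_2,\\
\|\hat A_3-A_3\|_1&\le C\{\epsilon_3+\rho(A_3)\},\qquad&
\|\hat{\mathcal G}-\mathcal G\|_1&\le C(\epsilon_1+\epsilon_2+\epsilon_3).
\end{aligned}
$$
The same holds for $M\in\{1,2\}$ if $N_1\wedge N_2\ge N_0$, with $\kappa$, $C$ and $N_0$ now depending on $\gamma$, the ranks and $t$.

To compare with [15], take $t=2\log N_R$. Their minimum frequency condition lets us take $\theta\asymp\sqrt{\log N_R/n}$ and forces $R\le K_3/\theta$. Hence $\epsilon_3+\rho(A_3)\lesssim(\log N_R/n)^{1/4}$. Theorem 2.1 thus attains all four of their bounds and divides the first two by $\sqrt{N_2}$ and $\sqrt{N_1}$. It divides the term $\sqrt{\log N_R/M}$ in their core bound by $\sqrt{N_1\wedge N_2}$. When $\theta$ and $R$ are constant, the topic error falls from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms.

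We next consider the sparsity condition of [15, 19].

**Assumption 2.3 (Column-wise $\ell_q$ sparsity).** For some $q\in(0,1)$ and $s_0\le\infty$, the $r$th largest entry of each topic is at most $(s_0/r)^{1/q}$.

The choice $s_0=\infty$ imposes no sparsity. Define
$$
R_0=R\wedge s_0^{1/(1-q)},\qquad
\bar f_r=\frac{1\wedge(R_0/r)^{1/q}}{R_0},\qquad
\rho_*=\sum_{r\le R}\min\Big\{\bar f_r,\sqrt{\bar f_r/n}\Big\}.
$$
For a component $\vartheta$, the loss is the entrywise $\ell_1$ distance minimized over relabelings. Its *minimax quantile* $\mathfrak R_t(\vartheta)$, in the sense of [16], is the infimum of those $x$ for which some estimator has $\mathbb P(\text{loss}>x)\le e^{-t}$ at every parameter satisfying Assumptions 2.1–2.3.

**Theorem 2.2 (Minimax rates).** Let $K_1,K_2,K_3\ge2$ be ranks for which some core has matricizations of full row rank. Let $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on the ranks. Suppose that $N_a\ge2K_a$ for $a=1,2$, and that $R\ge K_3+3$, $\theta\le1/8$, $s_0\ge5$ and $t\ge3$. Then, for $M\ge3$,
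$$
\mathfrak R_t(A_1)\asymp N_1(1\wedge\epsilon_1),\qquad
\mathfrak R_t(A_2)\asymp N_2(1\wedge\epsilon_2),
$$
$$
\mathfrak R_t(A_3)\asymp1\wedge(\epsilon_3+\rho_*),\qquad
\mathfrak R_t(\mathcal G)\asymp1\wedge(\epsilon_1+\epsilon_2+\epsilon_3).
$$
The constants depend only on $\gamma$, $q$ and the ranks. The lower bounds hold for all $M\ge1$. For $M\le2$ and $N_1\wedge N_2\ge N_0$, they are attained up to constants that also depend on $t$.

Without sparsity, $\rho_*=1\wedge\sqrt{R/n}$. If $n\ge s_0^{1/(1-q)}$ and $R\ge s_0n^q$, splitting the sum at $R_0$ and at $s_0n^q$ gives
$$
\rho_*\asymp
\begin{cases}
\big(s_0^{1/(1-q)}/n\big)^{1/2},&q<1/2,\\
s_0\,n^{-1/2}\log(en/s_0^2),&q=1/2,\\
s_0\,n^{-(1-q)},&q>1/2.
\end{cases}
$$
The corresponding term in [15] is $s_0(\log N_R/n)^{(1-q)/2}$, so the exponent of $n$ doubles when $q>1/2$.

**Remark 2.1.** The lower bounds involving $\epsilon_1,\epsilon_2,\epsilon_3$ persist under the stronger hypotheses of [15]; see the end of Appendix G. In particular, their topic rate cannot be improved when the anchor words are as rare as their theorem allows. Theorem 2.2 also shows that any consistency result under sparsity needs a condition on $\theta$.

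## 3 Related Literature

**Topic modeling.** Anchor-based recovery from split-document co-occurrences, together with $\ell_1$ conditioning, appears in Arora, Ge and Moitra [3]. For matrix models, the topic rate $\sqrt{R/n}$ is known up to logarithms under conditions on word frequencies [5, 13], including for short documents [12]. Klopp et al. [14] study document weights. Their lower bound concerns rows with $M$ words each, so it does not apply to a reviewer, who contributes $N_2M$ words. Tran, Liu and Donnat [19] introduced Assumption 2.3 to topic modeling. Low-rank probability matrices can be learned from linearly many samples [9, 10], and our pilot for $M\ge3$ uses the same phenomenon. The functional $\rho$ is familiar from the estimation of a single distribution [4].

**Tensor decompositions.** Apart from [15], the closest work is that of Agterberg and Zhang [1]. They prove row-wise bounds for tensor mixed memberships and show that additional modes improve accuracy. Their noise has independent sub-Gaussian entries and all their factors are row-stochastic, so their model differs from the present one. Tang et al. [18] treat multinomial noise, but their target is the probability tensor rather than its components.

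**Techniques.** Using the $\infty\to1$ norm to avoid logarithms in sparse data is an idea of Guédon and Vershynin [8]. Our pivoting combines Gaussian elimination with a greedy choice of sign vectors in the style of Frieze and Kannan [7]. Learning a projection on one part of the data and applying it to another goes back at least to McSherry [17]. Our vertex criterion adds confidence radii to the simplex search of Jin, Ke and Luo [11], and the normalization of word rows follows [3, 13]. The lower bounds use the classical mixture and Assouad methods [20].

## 4 Conclusion

We have determined the minimax rates for all four components of the tensor topic model, with and without $\ell_q$ sparsity. Each membership is limited by the number of words attached to that reviewer or paper. The core is limited by how accurately the three sets of anchors can be located.

Some questions remain. We have not optimized the dependence on the ranks, and we report no experiments. For $M\le2$, our upper bounds are not uniform in the confidence level and require $N_1\wedge N_2\ge N_0$.

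## Appendix A. Properties of the data

In Appendices A–E we assume
$$
\kappa^2n\ge\gamma^{-1},\qquad t\le\kappa n.\tag{2}
$$
Then $|\mathcal J|\le2\kappa s$. Appendix F treats the remaining case. In these appendices $c$ and $C$ do not depend on $\kappa$ or $N_0$, which are chosen last. Put $\Delta=\sqrt{\kappa\log(1/\kappa)}$. "With high probability" means with probability at least $1-C'e^{-t}$, where $C'$ depends only on the ranks.

Call a matrix $B$ with a bounded number of columns *regular* if $c\|x\|_2\le\|Bx\|_1\le C\|x\|_2$ for all $x$. A Kronecker product of regular matrices is regular, because $\|B'XB^\top\|_1\asymp\|XB^\top\|_1\asymp\|X\|_1$. Regularity is also preserved under right multiplication by a matrix of full column rank with singular values in $[c,C]$.

Call a set $I$ of reviewers *balanced* if $\sum_{i\in I}a_ia_i^\top\succeq cN_1\mathrm{Id}$, and likewise for papers. The full sets are balanced by Assumption 2.1.

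**Lemma A.1.** Let $I$ and $J$ be balanced.

1. We have $|I|\ge cN_1$ and $\Sigma_I\succeq c\,\mathrm{Id}$, and $A_{1,I}/N_1$ is regular.
2. The average of $\mathcal D_{ijr}$ over $I\times J$ is at least $cf_r$.
3. Assign the elements of $I$ independently and uniformly to three parts. With probability at least $1-Ce^{-cN_1}$, all three parts are balanced, with the constant divided by six.

Parts 1 and 3 hold for $J$ as well.

*Proof.* Taking traces gives $|I|\ge cN_1$, and $|I|\le N_1$ gives the bound on $\Sigma_I$. Regularity follows from $|a_i^\top x|\le\|x\|_2$ and
$$
cN_1\|x\|_2^2\le\|A_{1,I}x\|_2^2\le\|x\|_2\|A_{1,I}x\|_1 .
$$
The average of $W_{ij}W_{ij}^\top$ is $G_3(\Sigma_I\otimes\Sigma_J)G_3^\top\succeq c\,\mathrm{Id}$. Since $W_{ij}(k)\ge W_{ij}(k)^2$, each topic has average weight at least $c$, which proves part 2. Part 3 is Hoeffding's inequality, applied to each entry of the sum of $a_ia_i^\top$ over a part. ∎

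## Appendix B. Basic concentration inequalities

We use the inequalities of Hoeffding and Bernstein, bounded differences, symmetrization and contraction in their standard forms [6]. Let $\mathcal U$ be the set of functions $[R]\to\{0,\pm1\}$ with at most $s$ nonzero values. On any $p\ge s$ words it produces at most $\sum_{l\le s}\binom pl2^l\le(2ep/s)^s$ patterns, whatever the value of $R$.

**Lemma B.1.** Consider $p$ independent observations and a finite class of $[-1,1]$-valued functions producing at most $e^\Lambda$ patterns on any $p$ points. With probability at least $1-e^{-t}$, every empirical average over the class is within $C\sqrt{(\Lambda+t)/p}$ of its expectation.

*Proof.* Symmetrization and the maximal inequality for Rademacher sums bound the expected largest deviation by $2\sqrt{2(\Lambda+\log2)/p}$. One observation changes this deviation by at most $2/p$, so the bounded differences inequality applies. ∎

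**Lemma B.2.** Let $\hat\mu$ and $\mu$ be distributions on words, with $\mu_r\ge cf_r$ and $|u^\top(\hat\mu-\mu)|\le\Delta'$ for all $u\in\mathcal U$. Let $\hat{\mathcal J}$ index the $s\wedge R$ largest entries of $\hat\mu$. If $\kappa+\Delta'$ is small enough, then $A_{3,\hat{\mathcal J}}$ is regular.

*Proof.* A word outside $\hat{\mathcal J}$ has $\hat\mu_r\le1/s$. The indicator of $\mathcal J\setminus\hat{\mathcal J}$ belongs to $\mathcal U$, so $\mu(\mathcal J\setminus\hat{\mathcal J})\le2\kappa+\Delta'$. Removing these words lowers the left side of (1) by at most $C(\kappa+\Delta')\|x\|_2$. The upper bound in the definition of regularity holds because the topics sum to one. ∎

## Appendix C. Analysis of the sketch

### C.1 Pivoting

**Lemma C.1.** Let $F=BB'^\top$, where $B$ and $B'$ are regular with $K$ columns. If $\|\hat F-F\|_{\infty\to1}$ is below a small constant, then $U=\mathrm{Piv}_K(\hat F)$ satisfies $\sigma_{\min}(B^\top U)\ge c$.

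*Proof.* The convex set $\{B^\top u:\|u\|_\infty\le1\}$ has support function $\|Bx\|_1$. It therefore lies between two centered balls of constant radii. Hence there are a constant $\beta>0$ and matrices $U_0,U_0'$ with entries in $[-1,1]$ such that $U_0^\top FU_0'=\beta\,\mathrm{Id}_K$.

If $P$ has rank less than $K$, then $\|U_0^\top(F-P)U_0'\|\ge\beta$, and so $\|F-P\|_{\infty\to1}\ge\beta/K$. Before step $k$, pivoting has subtracted from $\hat F$ a matrix of rank at most $k-1$. Thus every pivot satisfies $p_k\ge\alpha\beta/(2K)$.

Let $U'=[v_1,\dots,v_K]$. The updates perform Gaussian elimination on $U^\top\hat FU'$, so its determinant is $\prod_kp_k\ge c$. Its entries are at most $C$ in absolute value, so its smallest singular value is at least $c$. The same holds for $U^\top BB'^\top U'$, which differs from it by at most $K\|\hat F-F\|_{\infty\to1}$ in operator norm. Since $\|B'^\top U'\|\le C$, the claim follows. ∎

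### C.2 Documents with at least three words

**Lemma C.2.** For small $\kappa$, the sketch of Section 2.2 is valid with high probability.

*Proof.* Here $\nu\ge n/5$. Apply Lemma B.1 to the observations $(i,j,w'_{ijl},w''_{ijl})$ and to the functions
$$
u(w'),\qquad u(w')v(w''),\qquad a_i(k)b_j(h)u(w')\qquad(u,v\in\mathcal U).
$$
With high probability, all deviations are $O(\Delta)$.

By the first family and Lemmas A.1 and B.2, $A_{3,\hat{\mathcal J}}$ is regular. Put $\Sigma=G_3(\Sigma_1\otimes\Sigma_2)G_3^\top\succeq\gamma^3\mathrm{Id}$. By the second family, the restricted $\hat Q$ is within $C\Delta$ of $A_{3,\hat{\mathcal J}}\Sigma A_{3,\hat{\mathcal J}}^\top$ in the $\infty\to1$ norm. Lemma C.1 gives $\sigma_{\min}(T)\ge c$.

The columns of $\Phi$ lie in $\mathcal U$, so the third family gives
$$
S':=\frac1{N_1N_2}\sum_{i,j}z'_{ij}(a_i\otimes b_j)^\top=T^\top G_3(\Sigma_1\otimes\Sigma_2)+O(\Delta).\tag{3}
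$$
The last $K_3$ columns of $H_3$ equal $G_3S'^\top=\Sigma T+O(\Delta)$. This proves (V2).

Now condition on $w'$ and $w''$, and put $\psi_{kh}=T^\top\mathcal G_{kh\star}\in[-1,1]^{K_3}$. The conditional mean of $\hat X_1$ is $A_1H_1$, where
$$
H_1(k,i')=\frac1{N_2\sqrt{N_1}}\sum_{j,h}b_j(h)\,\psi_{kh}^\top z'_{i'j}.
$$
These entries are at most $K_3/\sqrt{N_1}$ in absolute value, so $\|H_1\|\le C$. The $(k,k')$ entry of $H_1A_1/\sqrt{N_1}$ is $\sum_h\psi_{kh}^\top S'_{\star,(k'h)}$. By (3),
$$
H_1A_1/\sqrt{N_1}=G_1(\Sigma_2\otimes TT^\top)G_1^\top\Sigma_1+O(\Delta).
$$
Since $\|A_1\|\le\sqrt{N_1}$, it follows that $\sigma_{K_1}(H_1)\ge c$.

Each entry of $\sqrt{N_1}\hat X_1$ is an average of $N_2m$ conditionally independent variables bounded by $K_3$. By Hoeffding's inequality and a union bound over the $N_1^2$ entries, with high probability every entry of $E_1$ is at most $C\epsilon_1/\sqrt{N_1}$ in absolute value. This proves (V1) for $a=1$. The case $a=2$ is symmetric. ∎

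### C.3 Documents with one or two words

Keep one word $w_{ij}$ from each document. In this case all constants $c,C$ may depend on $t$. Co-occurrences within a document are unavailable, so we use pairs of reviewers who choose the same word for the same paper.

**Lemma C.3.** Let $I,J$ be balanced, let $\kappa$ be small and let $N_0$ be large. From the words in $I\times J$ one can compute, in polynomial time, matrices $\Phi_1,\Phi_2,\Phi_3$ with entries in $\{0,\pm1\}$ such that, with high probability, the square matrices
$$
T_1=A_{1,I}^\top\Phi_1/N_1,\qquad T_2=A_{2,J}^\top\Phi_2/N_2,\qquad T_3=A_3^\top\Phi_3
$$
have smallest singular value at least $c$.

*Proof.* Split $I$ at random into $I_0,I',I''$. By Lemma A.1 we may condition on these sets being balanced.

*Step 1: word weights.* Let $\hat\mu$ be the empirical distribution of the $p_0\ge cn$ words in $I_0\times J$, and set $g_r=1/(\hat\mu_r+1/s)$. The count $X=p_0\hat\mu_r$ is a sum of independent Bernoulli variables, with mean $\lambda\ge cp_0f_r$. For small $\kappa$ we have $p_0\ge2s$. Using $\mathbb Ex^X\le e^{-\lambda(1-x)}$, we get
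$$
\mathbb Eg_r^2\le\mathbb E\frac{p_0^2}{(X+1)(X+2)}=p_0^2\int_0^1(1-x)\,\mathbb Ex^X\,dx\le\frac{p_0^2}{\lambda^2}\le\frac C{f_r^2}.
$$
Since $g_r\le s$, we also have $\mathbb Eg_r^2\le Cs/f_r$. Hence
$$
\sum_rf_r^2\,\mathbb Eg_r\le C,\qquad\sum_rf_r^3\,\mathbb Eg_r^2\le C,\qquad\sum_rf_r^2\,\mathbb Eg_r^2\le Cs.\tag{4}
$$

*Step 2: the signal in coincidences.* Let $Y'$ have entries $\mathbf 1\{w_{ij}=r\}$, with rows $i\in I'$ and columns $(j,r)\in J\times[R]$. Let $D'=\mathbb EY'$, and define $Y'',D''$ from $I''$ in the same way. With $\Omega=\mathrm{Id}\otimes\mathrm{diag}(g)$, put
$$
\hat F=\frac{Y'\Omega Y''^\top}{N_1^2N_2},\qquad
F=\frac{D'\Omega D''^\top}{N_1^2N_2}=\frac{A_{1,I'}\,\Gamma\,A_{1,I''}^\top}{N_1^2},
$$
where $\Gamma=\frac{|J|}{N_2}G_1\big(\Sigma_J\otimes A_3^\top\mathrm{diag}(g)A_3\big)G_1^\top$. We have $\sum_{r\in\mathcal J}1/g_r\le2$. By (1) and Cauchy–Schwarz,
$$
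\gamma^2\|x\|_2^2\le2\,x^\top A_3^\top\mathrm{diag}(g)A_3x .
$$
Thus $\Gamma\succeq c\,\mathrm{Id}$ always, while (4) gives $\mathbb E\|\Gamma\|\le C$.

*Step 3: the noise in coincidences.* Let $Z=(Y'-D')\Omega Y''^\top$. Let $\mathbb E'$ denote expectation given $g$ and $Y''$, under which the rows $Z_i$ are independent and centered. We have $\|Z\|_{\infty\to1}=\max_v\sum_i|Z_iv|$, the maximum being over sign vectors. Symmetrization and contraction, with independent random signs $\sigma_i$, give
$$
\mathbb E'\|Z\|_{\infty\to1}\le\max_v\sum_i\mathbb E'|Z_iv|+2\,\mathbb E'\Big\|\sum_i\sigma_iZ_i\Big\|_1.\tag{5}
$$

Let $k_{jr}$ count the occurrences of word $r$ in $I''\times\{j\}$. It is independent of $g$, and $\mathbb Ek_{jr}^2\le N_1f_r+N_1^2f_r^2$. By independence across papers, for every $v$,
$$
\mathbb E'(Z_iv)^2\le\sum_{j,r}f_rg_r^2k_{jr}^2 .
$$
By (4), the right side has mean at most $CN_2(N_1s+N_1^2)$. Likewise, $\mathbb EZ_{ii'}^2\le N_2\sum_rf_r^2\,\mathbb Eg_r^2\le CN_2s$. Applying Cauchy–Schwarz to both terms of (5) yields
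$$
\mathbb E\|Z\|_{\infty\to1}\le CN_1\sqrt{N_2(N_1s+N_1^2)} .
$$

The rest of $N_1^2N_2(\hat F-F)$ is $D'\Omega(Y''-D'')^\top=\mathbb E'[Y'\Omega(Y''-D'')^\top]$. It obeys the same bound, by Jensen's inequality and the symmetry between $I'$ and $I''$. Therefore
$$
\mathbb E\|\hat F-F\|_{\infty\to1}\le C\sqrt{\kappa+1/N_0}.
$$
By Markov's inequality, with probability at least $1-2e^{-t}$ both this norm and $\|\Gamma\|$ are at most $e^t$ times their means. Lemma C.1 then applies for small $\kappa$ and large $N_0$. Take $\Phi_1=\mathrm{Piv}_{K_1}(\hat F)$, extended by zero to $I$.

*Step 4: the other modes.* Apply Lemma B.1 on $I\times J$ to the functions $u(i)v(j)x(w_{ij})$, where $u,v$ take values in $\{0,\pm1\}$ and $x\in\mathcal U$. Here $\Lambda\le2(N_1+N_2)+s\log(2en/s)$, so all deviations are at most $\Delta'=C(\Delta+N_0^{-1/2})$. By Lemma B.2, the $s\wedge R$ most frequent words of this block form a set $\hat{\mathcal J}$ for which $A_{3,\hat{\mathcal J}}$ is regular. For $j\in J$ and $r\in\hat{\mathcal J}$, define
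$$
\hat{\mathcal P}_{kjr}=\frac1{N_1N_2}\sum_{i\in I}\Phi_1(i,k)\mathbf 1\{w_{ij}=r\},\qquad
\mathcal P=\mathcal G\cdot\big(T_1^\top,\ A_{2,J}/N_2,\ A_{3,\hat{\mathcal J}}\big).
$$
The deviation bound is uniform, so it covers the data-dependent $\Phi_1$ and $\hat{\mathcal J}$. Hence the mode-2 and mode-3 matricizations of $\hat{\mathcal P}-\mathcal P$ have $\infty\to1$ norm at most $K_1\Delta'$. The three factors of $\mathcal P$ are regular, so both matricizations of $\mathcal P$ have the form required by Lemma C.1. Pivoting on those of $\hat{\mathcal P}$ gives $\Phi_2$ and $\Phi_3$, the latter extended by zero. ∎

**Lemma C.4.** For $M\le2$, small $\kappa$ and large $N_0$, a sketch that is valid with high probability can be computed in polynomial time.

*Proof.* Split the reviewers at random into $I_1,I_2,I_3$ and the papers into $J_1,J_2,J_3$. Condition on all six parts being balanced.

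For (V1), apply Lemma C.3 separately to the blocks $I_h\times[N_2]$, $h=1,2$. With the weights from block $h$, set
$$
x_i^{(h)}=\frac1{N_2}\sum_j\Phi_2(j)\otimes\Phi_3(w_{ij})\qquad(i\notin I_h).
$$
Given these weights, its mean is $H^{(h)\top}a_i$, where $H^{(h)}=G_1(T_2\otimes T_3)$ has singular values in $[c,C]$. By Hoeffding's inequality, all the errors are at most $C\epsilon_1$ with high probability.

Both versions are available on $I_3$, which we use to align them. Let $\Theta$ minimize
$$
\frac1{N_1}\sum_{i\in I_3}\|\Theta^\top x_i^{(1)}-x_i^{(2)}\|_2^2+\epsilon_1^2\|\Theta\|_F^2 .
$$
The candidate $(H^{(1)})^+H^{(2)}$ has objective at most $C\epsilon_1^2$. Hence $\|\Theta\|_F\le C$, and the balance of $I_3$ gives $H^{(1)}\Theta=H^{(2)}+O(\epsilon_1)$. Define row $i$ of $\hat X_1$ as $\Theta^\top x_i^{(1)}$ for $i\in I_2$, and as $x_i^{(2)}$ otherwise. Then (V1) holds with $H_1=H^{(2)}$. Construct $\hat X_2$ symmetrically.

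For (V2), hold out $I\times J=I_3\times J_3$, with $m=1$. Use Lemma C.3 to obtain $\Phi_1$ from $I_3\times J_1$, and $\Phi_2,\Phi_3$ from $I_1\times J_3$. Set $\Phi=\Phi_3$ and $\zeta_{ij}=(1,\Phi_1(i)\otimes\Phi_2(j))$. Then $T=T_3$, and the last $K_1K_2$ columns of $H_3$ equal $\frac{N_1N_2}{|I||J|}G_3(T_1\otimes T_2)$. Together with Lemma A.1, this proves (V2). ∎

## Appendix D. Analysis of the vertex hunting algorithm

**Lemma D.1.** Let $y_i=V^\top\omega_i$, where the $\omega_i\in\mathbb R^K$ are probability vectors and the $K$ singular values of $V$ lie in $[c,C]$. Suppose that $\|\hat y_i-y_i\|_2\le\delta_i$ for all $i$. Suppose also that for each $k$, some index has $\omega_i=e_k$ and $\delta_i\le\delta$. If $\delta$ is below a small constant, then after relabeling,
$$
\hat V^+=O(1),\qquad V\hat V^+=\mathrm{Id}+O(\delta).
$$

*Proof.* Each $\hat y_i$ lies within $\delta_i+\delta$ of the $\omega_i$-weighted average of the $K$ observed anchors. The tuple of anchors thus has $\Psi\le\delta$, and so does the minimizer. In particular, every selected radius is at most $\delta$.

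The observed anchor of class $k$ is then within $2\delta$ of a convex combination $\sum_l\lambda_l\hat y_{i_l}$. Consequently
$$
\Big\|V^\top\Big(e_k-\sum_l\lambda_l\omega_{i_l}\Big)\Big\|_2\le4\delta,
$$
and some $l$ has $\omega_{i_l}(k)\ge1-C\delta>1/2$. Different $k$ must give different $l$. After relabeling, we obtain $\hat V=V+O(\delta)$. Thus $\hat V$ has full row rank, $\hat V^+=O(1)$, and $V\hat V^+=\mathrm{Id}+(V-\hat V)\hat V^+$. ∎

For the word mode, condition on the sets and weights of a sketch satisfying (V2). The held-out words keep their original laws, so $\mathbb E\hat X_3=A_3H_3$.

Let $\pi$ be the first column of $H_3$. Since $|H_3(k,h)|\le\pi_k$, condition (V2) gives $\pi_k\ge c$. Define
$$
V_3=\mathrm{diag}(\pi)^{-1}H_3,\qquad\mu=A_3\pi,\qquad\omega_r(k)=\frac{\pi_kA_3(r,k)}{\mu_r},\qquad y_r=V_3^\top\omega_r,
$$
ignoring words with $\mu_r=0$, which are never observed. The entries of $V_3$ lie in $[-1,1]$ and its singular values lie in $[c,C]$. An anchor word for topic $k$ has $\omega_r=e_k$.

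**Lemma D.2.** For a large absolute constant $C_*$, the following holds with high probability. Every word with $n_r\ge1$ satisfies $\|\hat y_r-y_r\|_2\le\delta_r$. If $\epsilon_3$ is below a small constant, then the anchor words of Assumption 2.2 have $n_r\ge1$ and $\delta_r\le C\epsilon_3$.

*Proof.* The constants $C_1,\dots,C_4$ below are absolute. Write
$$
\lambda_r=\nu\mu_r,\qquad L_r=L(\mu_r\vee\nu^{-1}),\qquad\hat L_r=L(n_r/\nu).
$$
The vector $S_r=\sum_{i,j,l}\mathbf 1\{w_{ijl}=r\}(\zeta_{ij}-y_r)$ equals $n_r(\hat y_r-y_r)$ and has mean zero. Each coordinate is a sum of independent terms bounded by $2$, with total variance at most $4\lambda_r$.

If $\lambda_r\ge1$, Bernstein's inequality gives
$$
|n_r-\lambda_r|\vee\|S_r\|_\infty\le C_1\big(\sqrt{\lambda_rL_r}+L_r\big)\tag{6}
$$
except with probability $2(d+1)e^{-L_r}\le2(d+1)e^{-t}(R^{-1}+\mu_r)$.

If $\lambda_r<1$, put $k=\lceil L_r\rceil$. Then
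$$
\mathbb P(n_r\ge k)\le\lambda_r^k/k!\le4\lambda_re^{-L_r}\le4e^{-t}(R^{-1}+\mu_r).
$$
Since $\sum_r(R^{-1}+\mu_r)\le2$, with high probability none of these exceptions occurs. We then distinguish two cases, for a large $C_2$.

*Case $\lambda_r\ge C_2L_r$.* By (6), $n_r\in[\lambda_r/2,2\lambda_r]$, so $|\hat L_r-L_r|\le\log2$. Both $\hat L_r$ and $L_r$ are at least $1$, so they are comparable. Then (6) gives $\|S_r\|_2/n_r\le\delta_r$ for large $C_*$. Also $\delta_r\le C\sqrt{L_r/\lambda_r}$.

*Case $\lambda_r<C_2L_r$, with $n_r\ge1$.* Here $n_r\le C_3L_r$, and
$$
L_r\le t+\log(R\wedge\nu)\le\hat L_r+\log n_r .
$$
Since $\hat L_r\ge1$, these inequalities imply $n_r\le C_4\hat L_r$. For $C_*\ge2\sqrt{C_4}$ we get $\delta_r\ge2\sqrt d\ge\|\hat y_r-y_r\|_2$.

Finally, each anchor word of Assumption 2.2 has $\mu_r\ge c\theta$, so $L_r/\lambda_r\le C\epsilon_3^2$. For small $\epsilon_3$ it falls in the first case. ∎

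## Appendix E. Factor matrix and core tensor recovery

Projection at most doubles the $\ell_1$ distance to any probability vector. We use this in each of the following proofs.

**Lemma E.1.** Let $a\in\{1,2\}$. Under (V1), if $\epsilon_a$ is small, then after relabeling every row of $\hat A_a-A_a$ has $\ell_1$ norm at most $C\epsilon_a$.

*Proof.* A tuple minimizing $\Psi$ with zero radii also minimizes it when all radii equal $C\epsilon_a$. Lemma D.1 therefore applies with $V=H_a$. It gives $\hat X_a\hat V_a^+=A_a(\mathrm{Id}+O(\epsilon_a))+E_a\,O(1)$. ∎

**Lemma E.2.** Under (V2), if $\epsilon_3$ is small, then with high probability and after relabeling,
$$
\|\hat A_3-A_3\|_1\le C\{\epsilon_3+\rho(A_3)\},\qquad\hat T=T+O(\epsilon_3).
$$

*Proof.* Let $E_3=\hat X_3-A_3H_3$. Lemmas D.1 and D.2 give
$$
\hat X_3\hat V_3^+=A_3\,\mathrm{diag}(\pi)\big(\mathrm{Id}+O(\epsilon_3)\big)+E_3\hat V_3^+ .
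$$
The column sums of $\hat X_3$ do not depend on the held-out words, so $\mathbf 1^\top E_3=0$. The column sums of the displayed matrix are therefore $\pi+O(\epsilon_3)$, and
$$
\tilde A_3=A_3\big(\mathrm{Id}+O(\epsilon_3)\big)+E_3\,O(1).\tag{7}
$$

We have $\mathbb E|E_3(r,h)|\le\min\{2\mu_r,\sqrt{\mu_r/\nu}\}$ and $\mu_r\le\max_kA_3(r,k)$. Hence $\mathbb E\|E_3\|_1\le C\rho(A_3)$. One word changes $\|E_3\|_1$ by at most $2d/\nu$. Each entry of $\Phi^\top E_3$ is a centered average of $\nu$ independent bounded variables. The bounded differences and Hoeffding inequalities give, with high probability,
$$
\|E_3\|_1\le C\big\{\rho(A_3)+\sqrt{t/n}\big\},\qquad\Phi^\top E_3=O\big(\sqrt{t/n}\big).
$$
Both claims now follow from (7), because $\sqrt{t/n}\le\epsilon_3$. ∎

**Lemma E.3.** Suppose that $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$ is small. With high probability, $\|\hat{\mathcal G}-\mathcal G\|_1\le C\epsilon$ under the relabelings of Lemmas E.1 and E.2.

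*Proof.* The sketch is valid with high probability. By Lemma E.1, replacing $\hat a_i,\hat b_j$ by $a_i,b_j$ changes each of $\hat S$, $\hat\Sigma_I$ and $\hat\Sigma_J$ by $O(\epsilon_1+\epsilon_2)$. This step is deterministic, so it does not matter that the memberships were estimated using held-out words.

After the replacement, $\hat S$ is an average of $\nu$ conditionally independent bounded matrices. Hoeffding's inequality gives
$$
\hat S=T^\top G_3(\Sigma_I\otimes\Sigma_J)+O(\epsilon).
$$
By (V2) and Lemma E.2, the matrices $\hat T,\hat\Sigma_I,\hat\Sigma_J$ are invertible. Their inverses are within $O(\epsilon)$ of the bounded inverses of $T,\Sigma_I,\Sigma_J$. Thus $\tilde G_3=G_3+O(\epsilon)$. ∎

## Appendix F. Proof of Theorem 2.1

Fix $\kappa$, and $N_0$ if $M\le2$, as required by Lemmas C.2 and C.4. All outputs are projected, so each left side in the theorem is bounded by a constant. Any one of the four inequalities is therefore trivial when its rate exceeds a constant. This covers the case where (2) fails, since then every $\epsilon_a\ge\sqrt{t/n}\ge\kappa\sqrt\gamma$.

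Otherwise, the sketch is valid with high probability, and Lemmas E.1–E.3 prove each inequality whose rate is small. The total failure probability is at most $C'e^{-t}$, with $C'$ depending only on the ranks. Running the procedure with $t+\log C'$ in place of $t$ changes the rates by constant factors and completes the proof. ∎

## Appendix G. Proof of Theorem 2.2

### G.1 Upper bounds

By Theorem 2.1, it suffices to show that $\rho(A_3)\le C\rho_*$ under Assumption 2.3. The $\lceil R_0\rceil$ largest entries of a topic contribute at most $1\wedge\sqrt{2R_0/n}$, whereas $\rho_*\ge\frac12(1\wedge\sqrt{R_0/n})$. If further entries exist, then $R_0=s_0^{1/(1-q)}$, and the $r$th largest is at most $(s_0/r)^{1/q}=\bar f_r$.

### G.2 A testing lemma and a base model

From now on, constants may depend on $q$ but not on $t$. Each loss is a pseudometric.

**Lemma G.1.** Let $P_0,\dots,P_p$ be laws in the model, with likelihood ratios $\ell_h=dP_h/dP_0$. Suppose that $\mathbb E_0\ell_h\ell_{h'}=1$ for $h\ne h'$, and that $\mathbb E_0\ell_h^2\le pe^{t/2}$. If the component $\vartheta$ under each alternative is at distance more than $2x$ from its value under $P_0$, then $\mathfrak R_t(\vartheta)\ge x$.

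*Proof.* Let $E$ be the event that an estimator is farther than $x$ from the null value, and suppose that $P_0(E)\le e^{-t}$. By Cauchy–Schwarz and $t\ge3$,
$$
\frac1p\sum_{h=1}^pP_h(E)\le\sqrt{e^{-t}(1+e^{t/2})}<0.6 .
$$
Some alternative thus gives $E^c$ probability more than $0.4>e^{-t}$. On $E^c$, the loss under that alternative exceeds $x$. ∎

We check the hypotheses using the identity
$$
\mathbb E_0\ell_h\ell_{h'}=\prod_{i,j}\Big(1+\sum_r\frac{(\mathcal D^h_{ijr}-\mathcal D^0_{ijr})(\mathcal D^{h'}_{ijr}-\mathcal D^0_{ijr})}{\mathcal D^0_{ijr}}\Big)^M,\qquad 0/0:=0.\tag{8}
$$

The base model is as follows.

- The core $\mathcal G^0$ is fixed, has positive entries and has matricizations of full row rank. It is obtained by mixing any full-rank core with a little of the uniform core.
- All reviewers and papers are anchors, divided as evenly as possible among the classes.
- Word $k\le K_3$ has probability $1/4$ in topic $k$ and zero elsewhere.
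- The words after $K_3+1$ are *free*. They have probability zero unless specified, and their total mass in each topic will be at most $1/4$. Word $K_3+1$ takes the remaining mass.

Then $\mathcal D^0_{ijr}\ge cf_r$. For small $\gamma_0$, Assumption 2.1 holds with $\mathcal J=[K_3]$, both here and under the perturbations of small size $\eta$ below.

A relabeling either fixes $\mathcal G^0$ or moves it by at least a constant. A small perturbation of $\mathcal G^0$ of size comparable to $\eta$ therefore remains at distance at least $c\eta$ after any relabeling. The same holds for $A_3$, since words $1,\dots,K_3$ make every nontrivial relabeling cost a constant.

### G.3 Hiding an anchor reviewer or paper

There are $p\ge2\vee N_1/(2K_1)$ reviewers of type 1. For each such reviewer $h$, define an alternative with
$$
\mathcal G_{1\star\star}=(1+\eta)\mathcal G^0_{1\star\star}-\eta\,\mathcal G^0_{2\star\star}.
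$$
Reviewer $h$ keeps membership $e_1$, and the other $p-1$ reviewers of type 1 receive $(e_1+\eta e_2)/(1+\eta)$. All the assumptions hold for small $\eta$.

Only the documents of reviewer $h$ change in law, and $|\mathcal D^h_{hjr}-\mathcal D^0_{hjr}|\le\eta f_r$. By (8), the cross moments equal $1$ and $\mathbb E_0\ell_h^2\le\exp(C\eta^2N_2M)$. This is at most $pe^{t/2}$ when $\eta=c(1\wedge\epsilon_1)$.

The $p-1$ altered rows are at $\ell_1$ distance at least $\eta$ from every unit vector, so $A_1$ moves by at least $cN_1\eta$. The core moves by an amount comparable to $\eta$. Lemma G.1 gives
$$
\mathfrak R_t(A_1)\ge cN_1(1\wedge\epsilon_1),\qquad\mathfrak R_t(\mathcal G)\ge c(1\wedge\epsilon_1).
$$
Exchanging reviewers and papers gives the corresponding bounds with $\epsilon_2$.

### G.4 Hiding an anchor word

Take
$$
p=\Big\lfloor\min\{(R-K_3-1)/2,\ (8\theta)^{-q}\}\Big\rfloor\ge1
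$$
disjoint pairs $(r_h,r'_h)$ of free words. Under the null, each of these words has probability $\theta$ in topic 1 and zero elsewhere. Their total mass is $2p\theta\le1/4$.

Let $\tau_1,\tau_2$ be the first two topics. Alternative $h$ replaces $\tau_2$ by
$$
\frac{\tau_2+\eta\tau_1+\eta\theta(e_{r'_h}-e_{r_h})}{1+\eta},
$$
and sets $\mathcal G_{\star\star1}=\mathcal G^0_{\star\star1}-\eta\,\mathcal G^0_{\star\star2}$ and $\mathcal G_{\star\star2}=(1+\eta)\mathcal G^0_{\star\star2}$.

Word $r_h$ is an anchor for topic 1 with probability $\theta$. Each word $k=2,\dots,K_3$ remains an anchor for topic $k$, with probability at least $1/8$. Every topic has at most $2p+3$ nonzero entries, and all but three of them are at most $\theta$. Since $(2p+3)\theta^q\le5$, Assumption 2.3 holds.

Direct substitution gives
$$
\mathcal D^h_{ij\star}-\mathcal D^0_{ij\star}=\eta\theta\,W^0_{ij}(2)\,(e_{r'_h}-e_{r_h}).
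$$
These differences have disjoint supports for different $h$. By (8), the cross moments equal $1$ and $\mathbb E_0\ell_h^2\le\exp(C\eta^2n\theta)$. Since $t+\log p\ge c\{t+\log(R\wedge\theta^{-1})\}$, we may take $\eta=c(1\wedge\epsilon_3)$. Both $A_3$ and $\mathcal G$ move by amounts comparable to $\eta$. Hence
$$
\mathfrak R_t(A_3)\wedge\mathfrak R_t(\mathcal G)\ge c(1\wedge\epsilon_3).
$$

### G.5 The cost of the vocabulary

Take $p=\lfloor(R-K_3-1)/2\rfloor\ge cR$ pairs of free words. For a small constant $c_1$, put
$$
x_h=\tfrac18\min\Big\{c_1\bar f_h,\sqrt{c_1\bar f_h/n}\Big\}.
$$
For $\sigma\in\{\pm1\}^p$, give the two words of pair $h$ the probabilities $c_1\bar f_h\pm\sigma_hx_h$ in topic 1. Give each of them probability $c_1\bar f_h$ in every other topic.

Since $\sum_h\bar f_h\le1/(1-q)$, the free mass is at most $1/4$ for small $c_1$. For $r\ge3$, the $r$th largest entry of a topic is at most
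$$
2c_1\bar f_{\lceil(r-2)/2\rceil}\le2c_1(4s_0/r)^{1/q}.
$$
Thus Assumption 2.3 also holds for small $c_1$.

Flipping $\sigma_h$ changes the law of one word by a $\chi^2$ divergence of at most $16x_h^2/(c_1\bar f_h)\le1/(4n)$. By Pinsker's inequality, the two corpus laws are within total variation $1/2$. Under the uniform prior on $\sigma$, any estimate of $\sigma_h$ is therefore wrong with probability at least $1/4$.

The distance between two of these topic matrices is $4\sum_{h:\sigma_h\ne\sigma'_h}x_h$, because this is less than the cost of any nontrivial relabeling. Given an estimator, let $\hat\sigma$ index the nearest of these matrices, and put $X=\sum_hx_h\mathbf 1\{\hat\sigma_h\ne\sigma_h\}$. The estimator's loss is at least $2X$. Since $X\le\sum_hx_h$ and $\mathbb EX\ge\frac14\sum_hx_h$,
$$
\mathbb P\Big(X\ge\tfrac18\sum_hx_h\Big)\ge\tfrac17>e^{-t}.
$$
The sequence $\bar f_h$ is nonincreasing and $p\ge cR$, so $\sum_hx_h\ge c\rho_*$. Hence $\mathfrak R_t(A_3)\ge c\rho_*$.

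For each component, the largest of the lower bounds in G.3–G.5 is comparable to their sum. This proves the theorem. ∎

**The claim in Remark 2.1.** In all these constructions $\sigma_{\min}(A_3)\ge c$, by the first $K_3$ words. Every entry of $A_3^\top A_3$ is at least $1/4$, by word $K_3+1$. If $s_0=\infty$ and $R\theta\le1/4$, we may give every free word probability $\theta$ in topic 1 in G.3 and G.4 without changing the arguments. Then also $\min_rf_r\ge\theta$. For $\theta\asymp\sqrt{\log N_R/n}$, these parameters satisfy the conditioning, overlap and minimum frequency hypotheses of [15], with suitable constants.
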